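# Gaussian Multiaccess Channels with State Known to One Encoder: Random Rotations Beat Finite-Letter Binning When the Uninformed Encoder Is Weak

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user Gaussian multiaccess channel with an additive Gaussian state known non-causally to one encoder. Both encoders send a common message, and the uninformed encoder also sends an individual message. We enlarge the binning inner bound of Zaidi, Kotagiri, Laneman and Vandendorpe by letting the common message select a rotation of the signal space. We prove a matching converse in the limit where the power $P_1$ of the uninformed encoder tends to zero. It gives the largest common rate compatible with any wideband slope of the individual message strictly between zero and the state-free value. For an explicit nonempty range of slopes, the $k$-letter extension of the earlier bound, optimized over all distributions, misses this limiting common rate by $\Theta(1/k)$. Hence, for every $k$ and all positive values of the other parameters, that extension is strictly smaller than the capacity region once $P_1$ is below a threshold, which may depend on $k$ and on those parameters.

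## I. Introduction

We study the multiaccess channel (MAC) $Y=X_1+X_2+S+Z$ with white Gaussian state $S$ and noise $Z$. Encoder 2 knows the state sequence in advance and sends a common message. Encoder 1 does not know the state, and sends the common message together with a message of its own. We ask whether binning over a fixed number of letters attains the capacity region.

For a single user it does. Gel'fand and Pinsker [2] give a single-letter formula, and Costa [3] shows that jointly Gaussian variables attain it. Kotagiri and Laneman [4] extend binning to a MAC with one informed encoder. When the informed encoder is the one that holds both messages, Somekh-Baruch, Shamai and Verdú [5] show that a Gaussian single-letter scheme is again optimal.

The present model is due to Zaidi, Kotagiri, Laneman and Vandendorpe [1], who give inner and outer bounds. It contains the helper problem [6], [7], for which time sharing with power control is useful at low power [6]. The closest later work is by Yang, Liang, Shamai and Poor [8]. They tighten the outer bound and, using the transportation method of [9], find the corner point at which Encoder 1 attains its state-free capacity, when that is possible. They leave open whether Gaussian variables optimize the inner bound of [1], and whether single-letter binning is optimal at all. For other models, a single-letter loss is known for a binary MAC with two informed encoders [10], Gaussian inputs can be suboptimal in the Han–Kobayashi bound [11], and large Gaussian networks can have uncomputable capacity [12].

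In this paper, we answer both questions of [8] in the negative for degraded message sets. Theorem 1 adds to the sum-rate bound of [1] the divergence of the output from a Gaussian. Theorem 2 shows that the new bound gives the exact trade-off between common rate and wideband slope as $P_1\to0$. Theorem 3 shows that, in this limit and for a range of slopes, the $k$-letter bound loses $\Theta(1/k)$ in common rate. Specializing to the helper problem gives its capacity to second order in $P_1$.

The converses are asymptotic in $P_1$. We give no numerical threshold, and we do not prove that one fixed $P_1$ defeats all $k$ at once.

Sending information through a schedule is an old idea, used for half-duplex relays in [13]. Here the schedule becomes a subspace. Our converse uses the filtering process behind Eldan's stochastic localization [14], applied to entropy inequalities in [15]. Subspaces are also extracted from arbitrary inputs, for a different channel, in [12].

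## II. Problem Setup

The state has variance $Q>0$, and we scale the noise variance to $1$. The powers are $P_1=\varepsilon$ and $P_2>0$. The common and individual messages are independent and uniform, with rates $R_c$ and $R_1$ in nats. The capacity region under average error probability is $\mathcal C(\varepsilon)$. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and Frobenius norms.

**Definition 1.** An *admissible law of dimension $n$* consists of auxiliary variables $U=(U_1,U_2)$ and vectors $X_1,X_2,S,Z\in\mathbb R^n$ such that:

- $S\sim\mathcal N(0,Q\,\mathrm{Id})$ is independent of $U_1$, and $I(U_2;S|U_1)<\infty$;
- given $U_1$, the input $X_1$ is independent of $(U_2,X_2,S)$;
- $Z\sim\mathcal N(0,\mathrm{Id})$ is independent of all other variables;
- $\mathbb E|X_j|^2\le nP_j$ for $j=1,2$.

Put $V=X_2+S$, $Y_0=V+Z$, $Y=X_1+Y_0$, $\sigma^2=\mathbb E|Y|^2/n$, and
$$nL=I(V;Y_0|U)+I(U_2;S|U_1).$$
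Since $h(Y|X_1,U)=h(Z)+I(V;Y_0|U)$, the three bounds of [1] can be written as
$$
\begin{aligned}
nI_1&=I(X_1;Y|U),\\
nI_2&=I(X_1,U_2;Y|U_1)-I(U_2;S|U_1)=h(Y|U_1)-h(Z)-nL,\\
nI_3&=I(X_1,U;Y)-I(U_2;S|U_1)=h(Y)-h(Z)-nL.
\end{aligned}\tag{1}
$$
Let $\mathcal R_n(\varepsilon)$ be the closure of the set of nonnegative pairs satisfying
$$R_1\le\min\{I_1,I_2\},\qquad R_c+R_1\le I_3$$
for some admissible law of dimension $n$.

The coding theorem of [1, Theorem 1 and Section IV-B], applied to blocks of length $n$, states that $\mathcal R_n\subseteq\mathcal C$. We have omitted its side condition $I(U_2;Y|U_1,X_1)>I(U_2;S|U_1)$. If that condition fails, then $nI_2\le I(X_1;Y|U_1)$ and $nI_3\le I(X_1,U_1;Y)$, so superposition coding without binning achieves the rates.

**Definition 2.** Let $0<f<1$. Along a sequence $\varepsilon\to0$, the rate $R_1$ *has slope $f$* if
$$R_1\ge\frac\varepsilon2-\frac{\varepsilon^2}{4f}-o(\varepsilon^2).$$
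Let $F(f)$ be the supremum of $\limsup R_c$ over all sequences $(R_c,R_1)\in\mathcal C(\varepsilon)$ in which $R_1$ has slope $f$. Define $F_k(f)$ likewise with $\mathcal R_k$ in place of $\mathcal C$. A supremum or maximum over the empty set is $-\infty$.

The expansion is that of $\frac f2\log(1+\varepsilon/f)$, the rate of a state-free channel used a fraction $f$ of the time. Thus $f$ measures Verdú's wideband slope [16] relative to its state-free value.

An *$f$-sequence* is a sequence of admissible laws, of arbitrary dimensions, along which $\varepsilon\to0$ and $\min\{I_1,I_2\}$ has slope $f$. A code gives an admissible law with $U_1$ the common message and $U_2$ constant. By Fano's inequality, it therefore suffices to bound $\limsup I_3$ over $f$-sequences in order to bound $F(f)$. For $F_k(f)$, only $f$-sequences of dimension $k$ are needed.

## III. Inner Bound on the Capacity Region

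The first theorem holds for all channel parameters.

**Theorem 1.** *For every admissible law, $\mathcal C$ contains all nonnegative pairs with $R_1\le\min\{I_1,I_2\}$ and*
$$R_c+R_1\le I_3^*:=\tfrac12\log\sigma^2-L=I_3+\tfrac1nD\big(P_Y\,\|\,\mathcal N(0,\sigma^2\mathrm{Id})\big).$$

**Proof:** Stack $m$ independent copies of the law. Multiply $X_1,X_2,S,Z$ by one independent Haar orthogonal matrix of order $mn$, and append this matrix to $U_1$. We call the result the *$m$-fold rotation*. It is admissible because the laws of $S$ and $Z$ are rotation invariant. The quantities $I_1,I_2,L,\sigma^2$ are unchanged.

Let $\xi$ be the stacked vector $X_1+V$ before rotation. The new output is distributed as $|\xi|\Theta+Z$, with $\Theta$ independent and uniform on the unit sphere. If $G\sim\mathcal N(0,(\sigma^2-1)\mathrm{Id})$ is independent, then $|G|\Theta+Z$ has law $\mathcal N(0,\sigma^2\mathrm{Id})$. By convexity, the divergence between these two laws is at most
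$$\tfrac12\mathbb E(|\xi|-|G|)^2\le\tfrac12\mathbb E\big||\xi|^2-|G|^2\big|=o(m),$$
where the last step is the law of large numbers in $L^1$. Hence the value of $I_3$ for the $m$-fold rotation tends to $I_3^*$. ∎

**Remark 1.** Both encoders can apply the rotation because both know the common message. A schedule whose phases have different output variances produces a non-Gaussian output, even when the message selects the schedule. The rotation recovers the missing output entropy.

## IV. The Gaussian MAC with a Weak Uninformed Encoder

### A. The Trade-off Between Common Rate and Slope

Put $f_1=f$ and $f_0=1-f$. For $\gamma^2\le Qb$ define the lower semicontinuous function
$$\ell(b,\gamma)=-\tfrac12\log\Big(1-\frac{\gamma^2}{Qb}\Big)\in[0,\infty],\qquad\ell(0,0)=0.$$
For $(a_1,\gamma_1,a_0,\gamma_0)$ with $\gamma_i^2\le Qa_i$, set $b_1=a_1$, $b_0=1+a_0$, and
$$p_i=Q-2\gamma_i+a_i,\qquad\ell_i=\ell(b_i,\gamma_i),\qquad r_i=\tfrac12\log(1+a_i)-\ell_i.$$
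Let $\mathcal P(f)$ be the compact set of such points with $\sum_if_ip_i\le P_2$ and $\sum_if_ir_i\ge0$.

**Theorem 2.** *For all $P_2,Q>0$ and $0<f<1$,*
$$F(f)=\max_{\mathcal P(f)}\Big\{\tfrac12\log\Big(1+\sum_if_ia_i\Big)-\sum_if_i\ell_i\Big\}.\tag{2}$$
*If $\mathcal P(f)$ is nonempty, the limit $F(f)$ is attained by achievable pairs defined for all small $\varepsilon$.*

**Proof of the direct part:** Fix a point of $\mathcal P(f)$, let $\delta=\sqrt\varepsilon$, and put $(a_2,\gamma_2)=(Q+P_2,Q)$. Let $U_1=T$ take the values $1,0,2$ with probabilities $f'=(1-\delta)f$, $(1-\delta)(1-f)$ and $\delta$. Given $T=i$, set
$$V=\frac{\gamma_i}{Q}S+G_i,\qquad G_i\sim\mathcal N(0,g_i),\qquad g_i=a_i-\frac{\gamma_i^2}{Q},$$
with $G_i$ independent of $S$. Then $X_2=V-S$ meets its power constraint.

In phase 1 take $U_2=V$ and $X_1\sim\mathcal N(0,\varepsilon/f')$. The conditional value of $L$ is $I(V;S)=\ell_1$.

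In phases 0 and 2 take $X_1=0$ and Costa's variable $U_2=G_i+\frac{g_i}{1+g_i}\frac{\gamma_i}{Q}S$. It gives $I(U_2;Y_0)-I(U_2;S)=\frac12\log(1+g_i)$ [3]. In phase 0 this equals $r_0$, so the conditional value of $L$ is $\ell_0$.

It follows that
$$I_1=\tfrac{f'}2\log(1+\varepsilon/f'),\qquad I_2\ge(1-\delta)\sum_if_ir_i+\tfrac\delta2\log(1+P_2).$$
Thus $I_1$ has slope $f$, and $I_2\ge I_1$ for small $\varepsilon$. Also $I_3^*$ tends to the objective in (2). Apply Theorem 1 to the pair $(I_3^*-I_1,I_1)$. ∎

### B. Outer Bound

In the scheme above, $V$ can be decoded on a fraction $f$ of the dimensions. We show that every $f$-sequence approximately has this property. Define
$$\hat V=\mathbb E[V|Y_0,U],\qquad K=\operatorname{Cov}(X_1|U_1),\qquad M=\mathbb E\big[\operatorname{Cov}(V|Y_0,U)\,\big|\,U_1\big].$$
Since $\operatorname{Cov}(V|Y_0,U)=\operatorname{Cov}(Z|Y_0,U)$, we have $0\preceq M\preceq\mathrm{Id}$.

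**Lemma 1.** *Let $\varepsilon<1/2$ and $J=\log\frac1{2\varepsilon}$. If an admissible law of any dimension $n$ has $I_1\ge\varepsilon/2-\kappa\varepsilon^2$, then*
$$\mathbb E\operatorname{tr}(KM)\le n\varepsilon\Big(4\kappa\varepsilon+\frac{2\kappa}J+\sqrt{\frac{8\kappa}J}\Big).$$

**Proof:** Condition on a value of $U_1$ until the last step. Let $X$ be $X_1$ minus its mean, and put
$$d=\tfrac12\operatorname{tr}K-I(X;X+Y_0|U_2).$$

*Step 1: a convex function.* Given $U_2$, the density of $Y_0$ is $(2\pi)^{-n/2}e^{-|y|^2/2+\psi(y)}$, where
$$\psi(y)=\log\mathbb E\big[e^{\langle y,V\rangle-|V|^2/2}\,\big|\,U_2\big].$$
This function is smooth and convex, with $\nabla\psi(Y_0)=\hat V$ and $\nabla^2\psi(Y_0)=\operatorname{Cov}(V|Y_0,U_2)$. It lies between $\mathbb E[\langle y,V\rangle-|V|^2/2\,|\,U_2]$ and $|y|^2/2$, so the expectations below are finite. Bound $h(X+Y_0|U_2)$ by the cross-entropy against this density. This gives
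$$\mathbb E\psi(V+X+Z)-\mathbb E\psi(V+Z)\le d.\tag{3}$$

*Step 2: a coupling of $X+Z$ and $Z$.* Let $\xi_t=tX+N_t$, with $N_t$ an independent Brownian motion. Let $\hat X_t$ and $\Sigma_t\succeq0$ be the conditional mean and covariance of $X$ given $(\xi_u)_{u\le t}$. We use three standard facts from filtering [17], [18]:

- $B_t=\xi_t-\int_0^t\hat X_u\,du$ is a Brownian motion;
- $\hat X_t=\int_0^t\Sigma_u\,dB_u$;
- $I(X;\xi_1)=\frac12\int_0^1\mathbb E|X-\hat X_t|^2dt$.

Revealing $V$ shows that $I(X;X+Y_0|U_2)\le I(X;\xi_1)$. Therefore
$$\int_0^1(1-t)\,\mathbb E\|\Sigma_t\|^2dt=\int_0^1\mathbb E|\hat X_t|^2dt\le2d.$$
In particular,
$$\mathbb E|\hat X_{1/2}|^2=\int_0^{1/2}\mathbb E\|\Sigma_t\|^2dt\le4d.\tag{4}$$
Also $\xi_1-B_1=\int_0^1(1-t)\Sigma_t\,dB_t$. All these processes are independent of $(U_2,V)$, which we include in the filtration at time $0$.

*Step 3: a nonnegative integrand.* Put $\varphi(z)=\nabla\psi(V+z)-V$. Then $\mathbb E|\varphi(B_1)|^2=\operatorname{tr}M\le n$. Its martingale representation is
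$$\varphi(B_1)=\mathbb E[\varphi(B_1)|U_2,V]+\int_0^1H_t\,dB_t,$$
where $H_t=\mathbb E[\nabla^2\psi(V+B_1)|U_2,V,B_t]\succeq0$ and $\mathbb EH_0=M$. By (3), convexity and the Itô isometry,
$$d\ge\mathbb E\langle\nabla\psi(V+B_1),\xi_1-B_1\rangle=\int_0^1(1-t)\,\mathbb E\operatorname{tr}(H_t\Sigma_t)\,dt.$$
The integrand is nonnegative, so we may change the weight. On $[\varepsilon,\frac12]$ we have $1/t\le2(1-t)/\varepsilon$, and hence
$$\int_\varepsilon^{1/2}\mathbb E\operatorname{tr}(H_t\Sigma_t)\frac{dt}t\le\frac{2d}\varepsilon.\tag{5}$$

*Step 4: small times.* For fixed $(U_2,V)$, expand $\varphi$ in Hermite polynomials. Let $w_j$ be the expected squared norm of the component of degree $j$, so that $\sum_jw_j\le n$. The martingale in Step 3 has second moment $\sum_jt^jw_j$ at time $t$. Differentiating gives $\mathbb E\|H_t\|^2=\sum_jjt^{j-1}w_j$. Since $H_t$ is itself a martingale, for $t\le\frac12$,
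$$\mathbb E\|H_t-H_0\|^2=\sum_{j\ge2}jt^{j-1}w_j\le2tn.$$
Moreover, $H_0$ is independent of $\Sigma_t$, and $\mathbb E\Sigma_t=K-\mathbb E\hat X_t\hat X_t^{\mathsf T}$. With (4) and $M\preceq\mathrm{Id}$, we obtain for $t\le\frac12$
$$\mathbb E\operatorname{tr}(H_t\Sigma_t)\ge\operatorname{tr}(KM)-4d-\sqrt{2tn\,\mathbb E\|\Sigma_t\|^2}.$$
Insert this in (5), and use (4) and Cauchy–Schwarz:
$$J\big(\operatorname{tr}(KM)-4d\big)\le\frac{2d}\varepsilon+\sqrt{8nJd}.$$
Finally, average over $U_1$, using $\mathbb Ed\le\kappa n\varepsilon^2$ and concavity of the square root. ∎

**Lemma 2.** *Along any $f$-sequence, after appending independent randomness to $U_1$, there are orthogonal projections $\Pi$, determined by $U_1$, such that*
$$\tfrac1n\mathbb E\operatorname{tr}\Pi\to f,\qquad\tfrac1n\mathbb E|\Pi(V-\hat V)|^2\to0.$$

**Proof:** Let $\lambda_j$ be the eigenvalues of $K$, and let $\chi(x)=x-\log(1+x)$. From $2nI_1\le\mathbb E\sum_j\log(1+\lambda_j)$ we get
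$$(n\varepsilon-\mathbb E\operatorname{tr}K)+\mathbb E\sum_j\chi(\lambda_j)\le n\varepsilon^2\Big(\frac1{2f}+o(1)\Big).\tag{6}$$
Both terms on the left are nonnegative. By Lemma 1, we can choose $\eta\to0$ with $\eta^2\ge\varepsilon$ and $\mathbb E\operatorname{tr}(KM)\le\eta^2n\varepsilon$. Let $\Pi$ project on the eigenvectors with $\eta\varepsilon\le\lambda_j\le\eta$.

Smaller eigenvalues contribute at most $\eta n\varepsilon$ to $\mathbb E\operatorname{tr}K$. For $x\ge\eta$ and small $\eta$ we have $\chi(x)\ge\eta x/3$, so by (6) larger eigenvalues contribute $O(\eta n\varepsilon)$. Hence $\mathbb E\operatorname{tr}(\Pi K)=n\varepsilon(1-o(1))$.

For $0\le x\le\eta$ we have $\chi(x)\ge(1-\eta)x^2/2$. Thus $\mathbb E\operatorname{tr}(\Pi K^2)\le n\varepsilon^2(1/f+o(1))$, and Cauchy–Schwarz gives
$$\mathbb E\operatorname{tr}\Pi\ge\frac{(\mathbb E\operatorname{tr}(\Pi K))^2}{\mathbb E\operatorname{tr}(\Pi K^2)}\ge n(f-o(1)).$$
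Since $\Pi\preceq K/(\eta\varepsilon)$, we also have $\mathbb E|\Pi(V-\hat V)|^2=\mathbb E\operatorname{tr}(\Pi M)\le\eta n$. If the mean rank exceeds $fn$, replace $\Pi$ by $0$ on an independent event of suitable probability. This leaves (1) unchanged. ∎

Write $\Pi_1=\Pi$ and $\Pi_0=\mathrm{Id}-\Pi$. The vector
$$\tilde Y=\Pi_1\hat V+\Pi_0Y_0=V+\Pi_0Z+\Pi_1(\hat V-V)\tag{7}$$
is a function of $(Y_0,U)$, and its last term has second moment $o(n)$. We use it to estimate $S$ in the inequality
$$nL\ge I(S;Y_0|U)+I(S;U_2|U_1)=h(S)-h(S|Y_0,U),\tag{8}$$
which holds because $I(V;Y_0|U)=I(V,S;Y_0|U)$.

**Proof of the converse part of Theorem 2:** Every $f$-sequence has a subsequence along which
$$\tfrac1n\mathbb E|\Pi_iV|^2\to f_ia_i,\qquad\tfrac1n\mathbb E\langle\Pi_iV,S\rangle\to f_i\gamma_i.$$
Since $S$ is independent of $\Pi$, we have $\frac1n\mathbb E|\Pi_iS|^2\to f_iQ$. Thus $\gamma_i^2\le Qa_i$ and $\sum_if_ip_i\le P_2$. Since $\mathbb E|X_1|^2=o(n)$,
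$$\tfrac1n\mathbb E|\Pi_iY|^2\to f_i(1+a_i),\qquad\sigma^2\to1+\sum_if_ia_i.\tag{9}$$

Put $\bar Y=\mathbb E[Y|U_1]$. Bounding $h(Y|U_1)$ by the cross-entropy against $\mathcal N(\bar Y,\sum_i(1+a_i)\Pi_i)$ gives
$$\frac{h(Y|U_1)-h(Z)}n\le\sum_i\frac{f_i}2\log(1+a_i)-\frac{\mathbb E|\bar Y|^2}{2n(1+\max_ia_i)}+o(1).\tag{10}$$
Next, bound $h(S|Y_0,U)$ against $\mathcal N(\sum_i\theta_i\Pi_i\tilde Y,\sum_is_i\Pi_i)$, for constants $\theta_i$ and $s_i>0$. By (7) and (8),
$$\liminf L\ge\sum_i\frac{f_i}2\Big(\log\frac Q{s_i}+1-\frac{Q-2\theta_i\gamma_i+\theta_i^2b_i}{s_i}\Big).$$
Taking the supremum over the constants yields
$$\liminf L\ge\sum_if_i\ell_i.\tag{11}$$
Eventually $I_2\ge0$, so (10) and (11) force $\sum_if_ir_i\ge0$. The limit point therefore lies in $\mathcal P(f)$. Now $I_3\le I_3^*$, together with (9) and (11), proves (2). ∎

### C. Loss of the Finite-Letter Bounds

The next theorem evaluates (2) and measures how far the bound of [1] and its extensions fall below it.

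**Theorem 3.** *Let $P_2,Q>0$, $0<f<1$ and $f\le P_2/2$. With $a_\rho=Q+P_2+2\rho\sqrt{P_2Q}$,*
$$F(f)=\max_{-1\le\rho\le0}\frac12\log\frac{(1+a_\rho)\big(1-f+(1-\rho^2)P_2\big)}{1-f+a_\rho}.\tag{12}$$
*There is $c=c(P_2,Q,f)>0$ such that, for every $k\ge1$,*
$$\frac ck\le F(f)-F_k(f)\le\frac3{16k}.\tag{13}$$
*In particular, for all $P_2,Q>0$ and every $k$, we have $\mathcal R_k(\varepsilon)\ne\mathcal C(\varepsilon)$ for all sufficiently small $\varepsilon>0$.*

**Proof:**

*Step 1: a two-phase scheme.* On the compact convex set $\mathcal K=\{\gamma^2\le Qa,\ Q-2\gamma+a\le P_2\}$, let
$$\Phi(a,\gamma)=\tfrac12\log(1+a)-\ell(a+1-f,\gamma),$$
with maximum $\Phi_*$ at $(a_*,\gamma_*)$. Writing $g=a-\gamma^2/Q$, we have
$$e^{2\Phi}=(1-f+g)\Big(1+\frac f{1-f+a}\Big)\le1+g.\tag{14}$$
For fixed $\gamma$, $\Phi$ increases with $a$, so the power constraint is tight at the maximum. Setting $\gamma=Q+\rho\sqrt{P_2Q}$ then gives $a=a_\rho$ and $g=(1-\rho^2)P_2$. By (14) we may take $\rho\le0$, so $\Phi_*$ is the right side of (12).

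The choice $\rho=0$ gives $e^{2\Phi_*}\ge1-f+P_2$. Hence $g_*\ge P_2-f\ge f$. Also $\gamma_*\ne0$: otherwise $(a_*+2t,t)\in\mathcal K$ would increase $\Phi$ for small $t>0$.

Put $b=a_*+1-f\ge1$ and choose
$$a_1=b,\qquad a_0=b-1,\qquad\gamma_1=\gamma_0=\gamma_*.$$
Then $g_0=g_*-f\ge0$, $\ell_1=\ell_0=\ell(b,\gamma_*)$ and $r_1>r_0\ge0$. This point lies in $\mathcal P(f)$ and has value $\Phi_*$. Thus $F(f)\ge\Phi_*$.

*Step 2: rotating $k$ letters.* Since $\sum_if_ir_i>0$, the scalar law in the direct part of Theorem 2 works with $\delta=0$. Its output variances are $b+1+\varepsilon/f$ and $b$. The output of its $k$-fold rotation is distributed as
$$\sqrt{b+(1+\varepsilon/f)\beta}\;G,\qquad\beta=\sum_{j=1}^kT_j\Theta_j^2.$$
Here $G$ is standard Gaussian, $\Theta$ is uniform on the sphere, the $T_j$ are Bernoulli($f$), and all are independent. We have $\mathbb E\beta=f$ and $\operatorname{Var}\beta=3f(1-f)/(k+2)$. Using $h(Y)\ge h(Y|\beta)$ and $b\ge1$,
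$$I_3\ge\tfrac12\mathbb E\log(b+\beta)-\ell(b,\gamma_*)\ge\Phi_*-\tfrac14\operatorname{Var}\beta.$$
Hence $F_k(f)\ge\Phi_*-3/(16k)$.

*Step 3: a converse with remainder.* Let $\theta=\gamma_*/b\ne0$, $s=Q-\theta^2b>0$ and $\sigma_*^2=b+f$. For any $f$-sequence, define
$$D_Y=D\big(P_Y\,\|\,\mathcal N(0,\sigma_*^2\mathrm{Id})\big),\qquad D_S=\mathbb E\,D\big(P_{S|Y_0,U}\,\|\,\mathcal N(\theta\tilde Y,s\,\mathrm{Id})\big).$$
The point $(a,\gamma)=\frac1n(\mathbb E|V|^2,\mathbb E\langle V,S\rangle)$ lies in $\mathcal K$. Write $h(Y)$ and $h(S|Y_0,U)$ as cross-entropies minus divergences. Then (1), (7) and (8) give
$$I_3\le\Lambda(a,\gamma)-\frac{D_Y+D_S}n+o(1),$$
where
$$\Lambda(a,\gamma)=\frac12\log\frac{\sigma_*^2s}Q+\frac{1+a}{2\sigma_*^2}+\frac{Q-2\theta\gamma+\theta^2(a+1-f)}{2s}-1.$$
This affine function has the same value and gradient as $\Phi$ at $(a_*,\gamma_*)$. First-order optimality on the convex set $\mathcal K$ gives $\Lambda\le\Phi_*$ there. Therefore
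$$I_3\le\Phi_*-\frac{D_Y+D_S}n+o(1).\tag{15}$$
This proves (12) and, with Step 2, the upper bound in (13).

*Step 4: the remainder controls a fixed distance.* Now fix $n=k$. Put $\tau=s/\theta^2$ and $\omega=Q/\theta^2=b+\tau$. With fresh standard Gaussian vectors $G,Z'$, define
$$\zeta_1=S/\theta+\Pi Z',\qquad\zeta_2=\tilde Y+\sqrt\tau\,G+\Pi Z',\qquad\zeta_3=Y+\sqrt\tau\,G,$$
and let $\zeta_4\sim\mathcal N(0,(\omega+f)\mathrm{Id})$. Data processing gives $D(P_{\zeta_1}\|P_{\zeta_2})\le D_S$ and $D(P_{\zeta_3}\|P_{\zeta_4})\le D_Y$.

The vector $X_1+V+\Pi_0Z+\Pi Z'$ has the law of $Y$. By (7) and convexity,
$$D(P_{\zeta_2}\|P_{\zeta_3})\le\frac{\mathbb E|\Pi(\hat V-V)-X_1|^2}{2\tau},$$
which tends to zero because $k$ is fixed. Pinsker's inequality and the triangle inequality now bound the total variation distance:
$$d_{\rm TV}(\zeta_1,\zeta_4)\le\sqrt{D_Y+D_S}+o(1).\tag{16}$$

*Step 5: this distance is bounded below.* Given $\Pi$, the law of $\zeta_1$ is $\mathcal N(0,\omega\,\mathrm{Id}+\Pi)$. Thus the law of $|\zeta_1|^2$ is a mixture of the laws
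$$(\omega+1)\chi^2_j+\omega\chi^2_{k-j},\qquad0\le j\le k,\tag{17}$$
with independent summands. We claim that all such mixtures, for all $k$, are at distance at least some $c_0>0$ from the law of $|\zeta_4|^2$.

For fixed $k$ the mixtures form a compact set, and none equals that law. Indeed, if $j=0$ almost surely, the means differ. Otherwise $\mathbb E\exp\frac{|\zeta_1|^2}{2(\omega+1)}$ is infinite, whereas the same expectation for $\zeta_4$ is finite.

For large $k$, consider the event $\big||\zeta|^2-k(\omega+f)\big|\le\sqrt k$. Under $\zeta_4$ its probability tends to $\Pr\{|\mathcal N(0,2(\omega+f)^2)|\le1\}$. Under (17), pass to a subsequence on which $j/k$ converges. If the limit is not $f$, the probability tends to zero by Chebyshev's inequality. If the limit is $f$, the variance divided by $k$ tends to
$$2(\omega+f)^2+2f(1-f).$$
Shifting a centered Gaussian cannot increase its mass on $[-1,1]$. By the central limit theorem, the limit superior of the probability is therefore at most the mass on $[-1,1]$ of a centered Gaussian with this strictly larger variance. This holds for every choice of $j=j(k)$, and so for all mixtures. The claim follows.

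By (15) and (16), $F_k(f)\le\Phi_*-c_0^2/k$, which completes (13).

For the last assertion, take $f=\frac12\min\{1,P_2\}$. If $\mathcal R_k(\varepsilon)=\mathcal C(\varepsilon)$ along some sequence $\varepsilon\to0$, the pairs of Theorem 2 would give $F_k(f)=F(f)$, contradicting (13). ∎

**Remark 2.** As $\varepsilon\to0$, the outer bound of [1, Theorem 4] allows $R_c\to\frac12\log(1+P_2)$ at every slope. This is strictly above (12), since (14) is strict when $\gamma\ne0$. The right side of (12) is the function in [8, eq. (32)], evaluated at argument $1-f$ and at zero uninformed power. In the outer bound [8, Theorem 7], that value comes with a correction term which does not vanish when $R_1=\frac f2\log(1+\varepsilon/f)$. Theorem 3 removes the correction in this limit and shows that the remaining value is achievable.

### D. Analysis of a Special Case: The Helper Problem

Let $C_H(\varepsilon)$ be the largest $R_1$ in $\mathcal C(\varepsilon)$. Define $v\ge1$ and $p^*$ by
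$$\frac{v^3}{(v+1)^2}=\max\Big\{Q,\frac14\Big\},\qquad p^*=Q-\frac{(v-1)^2}{v+1}.$$
By *Gaussian time sharing* we mean scalar laws with $U_1=(T,U_1')$ that are jointly Gaussian given $T$. The powers may depend on $T$, but the schedule carries no message, so $I_3$ is replaced by $I_3-I(T;Y)$. This covers [1, Theorem 3] with time sharing and power control.

**Corollary 1.** *For all $P_2,Q>0$, as $\varepsilon\to0$,*
$$C_H(\varepsilon)=\frac\varepsilon2-\frac{\varepsilon^2}4\max\Big\{1,\frac{p^*}{P_2}\Big\}+o(\varepsilon^2).\tag{18}$$
*Suppose further that $P_2<p^*$, and put $f=P_2/p^*$.*

*1) The largest $R_c$ with $(R_c,C_H(\varepsilon))\in\mathcal C(\varepsilon)$ tends to*
$$\Delta=\frac12\log\frac{fv+(1-f)(1+Q)}{v^f(1+Q)^{1-f}}.$$

*2) If $Q\ne(\sqrt5-1)/2$, then $\Delta>0$, and for all sufficiently small $\varepsilon$ Gaussian time sharing does not exhaust $\mathcal R_1(\varepsilon)$.*

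The new case of (18) is the one in which the helper cannot remove the effect of the state; the condition under which it can is known [7], [8].

**Proof:** Let $\nu=v/(v+1)$, so that $Q\le\nu^2v$. In phase 0,
$$p_0=g_0+(Q-\gamma_0)^2/Q\ge\nu\log(1+g_0)=2\nu r_0,$$
with equality only at $a_0=\gamma_0=Q$.

In phase 1, suppose $a_1>0$ and put $x=\gamma_1^2/(Qa_1)$. Two uses of $\log y\le y-1$ give $2r_1\le(1+a_1)/v+v(1-x)-2$. Therefore
$$p_1-2\nu r_1\ge p^*+\nu a_1+\frac{\gamma_1^2}{\nu a_1}-2\gamma_1\ge p^*.$$
If $a_1=0$, the left side is $Q\ge p^*$. In both cases equality requires $(a_1,\gamma_1)=(v-1,\nu(v-1))$. Substitution shows that $p_1=p^*$ and $r_1=0$ at that point.

Thus $\mathcal P(f)$ is nonempty exactly when $fp^*\le P_2$. Theorem 2 and the bound $C_H\le\frac12\log(1+\varepsilon)$ give (18). When $f=P_2/p^*<1$, the set $\mathcal P(f)$ is a single point. It has $r_0=r_1=0$, output variances $v$ and $1+Q$, and value $F(f)=\Delta$.

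For part 1, call the largest common rate $R^*(\varepsilon)$. Theorem 2 gives $\limsup R^*\le\Delta$. For fixed $\varepsilon$, capacity-approaching helper codes give laws with $I_1=I_2\to C_H$, and Theorem 1 puts $(I_3^*-I_2,I_2)$ in $\mathcal C$. As $\mathcal C$ is compact, we can choose one such law with
$$I_2\ge C_H-\varepsilon^3,\qquad I_3^*-I_2\le R^*+\varepsilon.$$
Along any $\varepsilon\to0$ these laws form an $f$-sequence. Then (9), (10) and uniqueness of the limit point give $\liminf(I_3^*-I_2)\ge\Delta$.

For part 2, the equation $v=1+Q$ holds only if $v^2=v+1$, that is, only at the excluded value of $Q$. Otherwise $\Delta>0$ by strict concavity of the logarithm. The scalar law in the direct part of Theorem 2, without rotation, then has slope $f$ and common rate at least $I_3-I_2=I(T;Y)$. This stays bounded away from zero, because the two output variances differ in the limit.

On the other hand, (10), (11) and $r_0=r_1=0$ force $I_2\to0$ and $\mathbb E\bar Y^2\to0$ along every scalar $f$-sequence. Under Gaussian time sharing, $\operatorname{Var}(Y|U_1)\ge1$ gives
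$$R_c\le I_2+I(U_1';Y|T)\le I_2+\tfrac12\mathbb E\bar Y^2\to0.\qquad∎$$

For example, let $Q=1/4$ and $P_2=1/8$. Then $C_H=\varepsilon/2-\varepsilon^2/2+o(\varepsilon^2)$. At this maximal individual rate, the channel still carries a common rate tending to $\frac14\log\frac{81}{80}$. At the same slope, the common rate of Gaussian time sharing tends to zero.
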